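# Tight Pairwise Privacy Bounds for Decentralized Learning with Zero-Sum Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning (DL) trains a model across a network whose nodes keep their data and exchange parameters with their neighbors. Zip-DL, proposed by Biswas et al., protects these exchanges with Gaussian noise that cancels over each neighborhood. Its published privacy bound is exponential in the number $T$ of iterations and assumes that gradients at noisy models are exactly Gaussian. We remove this assumption and prove matching upper and lower bounds. For smooth convex losses and $n$ nodes that average uniformly over neighborhoods of size $k$, we *(i)* determine the worst-case Rényi privacy loss up to a universal constant, for every graph, victim, coalition and horizon, *(ii)* show that this loss is asymptotic to an explicit multiple of $T^3$, and *(iii)* reduce the noise term of the convergence bound by a factor of order $nk^3$. The privacy bounds extend to arbitrary symmetric weights, and they remain equally tight there once the noise is reweighted.

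## 1 Introduction

In decentralized learning, each node alternates between a gradient step on its own data and an averaging step with its neighbors. The exchanged models can reveal that data. *Pairwise Network Differential Privacy* (PNDP) [2] measures how much a participant learns about another from the part of the traffic it sees.

Biswas et al. [1] introduced Zip-DL, in which a node perturbs its outgoing messages with noises whose weighted sum is zero. The method needs one communication round per step and no coordination. Their main privacy theorem has three limitations. Its $t$-th term carries a factor $(2+4\gamma^2L)^t-1$, so the bound is exponential in $T$ for every stepsize $\gamma$ and smoothness constant $L$. It assumes that the gradient map sends Gaussian perturbations to Gaussian perturbations, which generally fails for nonlinear gradients. Finally, it comes with no lower bound.

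Later accountants treat the attacker's view as a linear Gaussian mechanism [3, 4]. As pointed out in [4], they handle inputs that depend on the data and on the released view. In DL, gradients also depend on models hidden from the attacker. We analyze this dependence directly (see Table 1).

*Table 1: Comparison with earlier analyses.*

| Analysis | Gradients at hidden models | Bound for convex losses | Lower bound |
|---|---|---|---|
| Zero-sum Laplace noise [5] | If bounded | $O(T^2)$ in pure DP, no network gain | No |
| Zip-DL [1] | If Gaussian | Exponential in $T$ | No |
| Matrix accounting [3, 4] | Not covered | Matrix formula | For non-adaptive inputs |
| **This work** | Yes | $\Theta(T^3)$, exact leading constant | Yes |

Our contributions are the following.

- We show that, for convex and strongly convex losses, a scalar quadratic problem leaks as much as any other problem, up to a universal constant. Solving one linear system therefore gives the necessary noise standard deviation within a factor 22, at every horizon.
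- We compute the exact leading term of the loss, with explicit error bounds. It is governed by the time a random walk takes to reach the attackers.
- For smooth non-convex losses, we lower the base of the exponential to $(1+\gamma L)^2$, and prove that this base is optimal for small stepsizes.
- We bound the effect of the noise on convergence independently of the network size and of the spectral gap.

Section 2 sets up the model and Section 3 recalls Zip-DL. Sections 4 and 5 treat convergence and privacy. Section 6 evaluates the bounds on standard topologies, Section 7 discusses related work, and Section 8 concludes. The appendices contain all proofs.

## 2 Preliminaries

### 2.1 Decentralized learning

The nodes $\mathcal V=\{1,\dots,n\}$ minimize $f=\frac1n\sum_u f_u$ over $\mathbb R^d$, where $f_u(x)=\mathbb E_{\xi\sim\mathcal D_u}F_u(x,\xi)$. Node $u$ holds a model $x_u^t$, and $\bar x^t$ denotes the average model. All nodes start from the same public point and draw their samples independently.

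### 2.2 Gossip averaging

A gossip matrix $W$ is symmetric, has nonnegative entries and a positive diagonal, and satisfies $W\mathbf 1=\mathbf 1$. The closed neighborhood of $u$ is $\Gamma_u=\{v:W_{uv}>0\}$, and $d_u=|\Gamma_u|$. Outside Section 4 and its proof, $W$ is fixed and its graph is connected.

### 2.3 Threat model

A nonempty coalition $V\subset\mathcal V$ of honest-but-curious nodes targets a victim $a\notin V$. Its view $\mathcal O_V$ consists of the messages its members send and receive during $T$ iterations, together with their own samples and noises. This contains the view used in [1], so our upper bounds apply to that view too.

## 3 Zip-DL: Locally-Correlated Noise

### 3.1 Description of Zip-DL

For $t=1,\dots,T$, the algorithm of [1] computes

$$
y_u^t=x_u^{t-1}-\gamma\nabla F_u(x_u^{t-1},\xi_u^t),\qquad m_{uv}^t=y_u^t+Z_{uv}^t,\qquad x_v^t=\sum_uW_{uv}m_{uv}^t .
$$

Here $m_{uv}^t$ is the message from $u$ to $v\in\Gamma_u$. Its noise is built from independent vectors $Y_{uv}^t\sim\mathcal N(0,\gamma^2\varsigma_u^2I_d)$:

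$$
Z_{uv}^t=Y_{uv}^t-\frac1{d_uW_{uv}}\sum_{j\in\Gamma_u}W_{uj}Y_{uj}^t .
$$

We write this as $Z_u^t=\gamma C_u\zeta_u^t$, with $C_u$ linear and $\zeta_u^t$ standard Gaussian.

### 3.2 Core properties

Call a family $(z_v)_{v\in\Gamma_u}$ *balanced* if $\sum_vW_{uv}z_v=0$. Let $\underline w_u$ and $\overline w_u$ be the smallest and largest positive weights at $u$, and set

$$
\nu_-=\min_u\varsigma_u^2\,\underline w_u,\qquad \nu_+=\max_u\varsigma_u^2\,\overline w_u^2/\underline w_u .
$$

Our proofs use the maps $C_u$ only through the next lemma, proved in Appendix B.

**Lemma 3.1 (Noise characterization).**

1. *For every $\zeta$, the family $z=C_u\zeta$ is balanced and $\sum_vW_{uv}\|z_v\|^2\le\nu_+\|\zeta\|^2$.*
2. *Every balanced $z$ equals $C_u\zeta$ for some $\zeta$, linear in $z$, with $\nu_-\|\zeta\|^2\le\sum_vW_{uv}\|z_v\|^2$.*

**Remark 3.2.** In the *regular setting*, $d_u=k$, all positive weights equal $1/k$, and $\varsigma_u=\varsigma$. Then $\nu_-=\nu_+=\varsigma^2/k$. For arbitrary $W$, one may instead draw $Y_{uv}\sim\mathcal N(0,\gamma^2\nu W_{uv}^{-1}I_d)$ and use $Z_{uv}=Y_{uv}-\sum_jW_{uj}Y_{uj}$. This *reweighted noise* satisfies Lemma 3.1 with $\nu_-=\nu_+=\nu$.

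## 4 Convergence of Zip-DL

### 4.1 Assumptions

**Assumption 4.1.** Each $F_u(\cdot,\xi)$ is convex and $L$-smooth, and each $f_u$ is $\mu$-strongly convex with $\mu>0$. The gossip matrices $W^t$ are independent of each other, of the samples and of $\zeta$. For some $p\in(0,1]$, we have $\mathbb E\|W^tz\|^2\le(1-p)\|z\|^2$ whenever $z\perp\mathbf 1$. Lemma 3.1(1) holds with the same $\nu_+$ for all these matrices.

Let $x^*$ minimize $f$. Define $r_t=\mathbb E\|\bar x^t-x^*\|^2$, $e_t=\mathbb Ef(\bar x^t)-f(x^*)$, and

$$
\bar\vartheta^2=\frac1n\sum_u\|\nabla f_u(x^*)\|^2,\qquad \bar\omega^2=\frac1n\sum_u\mathbb E\|\nabla F_u(x^*,\xi)-\nabla f_u(x^*)\|^2 .
$$

### 4.2 Convergence rate

**Theorem 4.2 (Convergence of Zip-DL).** *Under Assumption 4.1, let $\gamma\le p/(16L)$, $w_t=(1-\gamma\mu)^{-(t+1)}$ and $\Omega=\sum_{t=0}^{T-1}w_t$. Then*

$$
\frac1\Omega\sum_{t=0}^{T-1}w_te_t+\mu r_T\le\frac{r_0}{\gamma}e^{-\gamma\mu T}+\frac{2\gamma\bar\omega^2}{n}+3L\gamma^2A,
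\qquad A=d\nu_++\frac{2\bar\omega^2}{p}+\frac{4\bar\vartheta^2}{p^2}.
$$

For the usual stepsize $\gamma=\tilde\Theta(1/(\mu T))$, the privacy noise contributes $\tilde O(Ld\nu_+/(\mu^2T^2))$. In the regular setting, $d\nu_+=d\varsigma^2/k$, whereas the corresponding coefficient in [1] is at least $dn(k-1)^2\varsigma^2$.

The improvement concerns this term only. The other two terms of $A$ are those of Koloskova et al. [9], and carry one more factor $1/p$ than is printed in [1]. We also assume convexity of each sample loss. The proof is in Appendix C.

## 5 Pairwise Network Differential Privacy

We first define the worst-case loss, then bound it through flows on the honest part of the graph, and finally state the main results.

### 5.1 Assumptions & definitions

Write $\mathcal D\sim_a\mathcal D'$ when two datasets differ only at node $a$. Assumption 4.1 is not needed in this section.

**Assumption 5.1.** Every map $x\mapsto x-\gamma\nabla F_u(x,\xi)$ is $\rho$-Lipschitz. Moreover, $\|\nabla F_a(x,\xi)-\nabla F_a(x,\xi')\|\le\Delta$ for all $x$ and all samples $\xi$ of $\mathcal D_a$ and $\xi'$ of $\mathcal D_a'$.

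For $L$-smooth losses one can take $\rho=1+\gamma L$. If they are also convex and $\gamma\le2/L$, one can take $\rho=1$. If they are $\mu$-strongly convex and $\gamma\le1/L$, one can take $\rho=1-\gamma\mu$.

**Definition 5.2.** Let $D_\alpha$ be the Rényi divergence of order $\alpha>1$. The *worst-case loss* is

$$
\epsilon_T=\sup D_\alpha\big(\mathcal O_V(\mathcal D)\,\|\,\mathcal O_V(\mathcal D')\big),
$$

where the supremum ranges over all dimensions, losses and datasets $\mathcal D\sim_a\mathcal D'$ satisfying Assumption 5.1.

Thus $\epsilon_T$ is the best PNDP guarantee for the pair $(a,V)$ under that assumption. We abbreviate

$$
\underline c=\frac{\alpha\Delta^2}{2\nu_+},\qquad \overline c=\frac{\alpha\Delta^2}{2\nu_-}.
$$

These constants coincide in both cases of Remark 3.2.

### 5.2 Flow formulation

Let $H$ be the connected component of $a$ after removing $V$, and let $W_H$ be the restriction of $W$ to $H$. For $u\in H$, put $\kappa_u=\sum_{v\in V}W_{uv}$. Let $K=\operatorname{diag}(\kappa)$, and let $\mathbf e_a\in\mathbb R^H$ be the indicator of $a$.

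An *arc function* $h$ assigns a real number to each ordered pair $(u,v)$ with $W_{uv}>0$, loops included, and vanishes unless $u,v\in H$. Define $h^\top_{uv}=h_{vu}$ and $\|h\|_W^2=\sum_{u,v}W_{uv}h_{uv}^2$. Define vectors in $\mathbb R^H$ by

$$
\operatorname{out}h(u)=\sum_vW_{uv}h_{uv},\qquad \operatorname{in}h=\operatorname{out}h^\top .
$$

The *energy* of $h$ is

$$
\mathcal E(h)=\sum_{u\in H}\sum_{v\in\Gamma_u}W_{uv}\big(h_{uv}-\operatorname{out}h(u)\big)^2=\|h\|_W^2-\|\operatorname{out}h\|^2 .
$$

Consider a sequence $h^1,\dots,h^T$ of arc functions, with $h^0=0$. Its *cost* is $\sum_t\mathcal E(h^t)$. It is a *flow* if

$$
\operatorname{out}h^t-\rho\operatorname{in}h^{t-1}=\mathbf e_a\qquad(1\le t\le T).\tag{1}
$$

It is a *cover* if every $h^t$ is nonnegative and (1) holds with an entrywise $\ge$. Let $Q_T$ and $Q_T^+$ be the infimal costs of flows and of covers. Computing $Q_T$ is a least-squares problem with linear equality constraints.

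One should read $\gamma\Delta h_{uv}^t$ as the difference between the messages of two executions. It vanishes on every link the coalition sees, and the energy measures how far the noise must move to arrange this.

**Lemma 5.3 (Reduction to flows).** *For every $\rho\ge0$, we have $\underline c\,Q_T\le\epsilon_T\le\overline c\,Q_T^+$.*

The lower bound uses the scalar loss $\frac{1-\rho}{2\gamma}x^2-\xi x$. For each of the three values of $\rho$ listed after Assumption 5.1, this loss lies in the corresponding class. Our lower bounds therefore hold within each class.

A flow may cancel positive differences against negative ones. Nonlinear gradients need not preserve such cancellations, which is why the upper bound requires a cover. The central step of our analysis shows that this restriction costs only a constant.

**Lemma 5.4 (From flows to covers).** *If $0\le\rho\le1$, then $Q_T^+\le484\,Q_T$.*

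*Sketch of proof.* We first let the difference spread by ordinary gossip and record what would reach the coalition. This leak is nondecreasing in time, and any flow must carry it away. An energy identity controls the part that does so in both directions of every link. We average this part over later times, then add a symmetric correction that makes it nonnegative. Hardy's inequality bounds the cost of both operations. Appendix A.3 gives the full proof.

### 5.3 Zip-DL privacy analysis

Define

$$
S_t=\sum_{j=0}^{t-1}\rho^j,\qquad \Sigma_T=\sum_{t=1}^TS_t^2,\qquad \psi=(I-W_H+K)^{-1}\mathbf 1,\qquad \tau=2\langle\mathbf 1,\psi\rangle-|H| .
$$

View the weights as electrical conductances. Let $R$ be the maximum of the effective resistance between $a$ and $V$ and of the effective resistances, within $H$, between $a$ and the other nodes of $H$.

**Theorem 5.5 (Privacy of Zip-DL).** *Let $0\le\rho\le1$. For every gossip matrix, coalition, victim, horizon $T$ and order $\alpha>1$,*

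$$
\underline c\,Q_T\le\epsilon_T\le484\,\overline c\,Q_T,\tag{2}
$$

*and*

$$
\underline c\,\Big(\sqrt{\Sigma_T/\tau}-2\sqrt{RT}\Big)_+^2\le\epsilon_T\le\overline c\,\Big(\sqrt{\Sigma_T/\tau}+\sqrt{RT}\Big)^2.\tag{3}
$$

*In particular, for $\rho=1$ and a fixed network in the regular setting,*

$$
\epsilon_T=\big(1+O(1/T)\big)\,\frac{\alpha\Delta^2k}{6\,\varsigma^2\,\tau}\,T^3 .\tag{4}
$$

The exponent 3 comes from noise cancellation. The sum of the models in $H$ changes only through gradients and through messages that the coalition sees. After $t$ steps the victim can have displaced this sum by $t\gamma\Delta$, and each round offers a new observation of the displacement.

The constant $\tau$ is comparable to a total hitting time. Let $\mathcal H=\langle\mathbf 1,(I-W_H)^{-1}\mathbf 1\rangle$ be the sum, over starting points in $H$, of the expected time for the walk $W$ to reach $V$. Since $0\preceq K\preceq I-W_H$, we have $\mathcal H\le\tau+|H|\le2\mathcal H$.

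### 5.4 An explicit bound without convexity

The matrix $P=W_H+K$ describes the walk that stays in place whenever it would enter $V$. Let $\lambda<1$ be its operator norm on $\mathbf 1^\perp$, and set

$$
\phi^t=\sum_{j=0}^{t-1}\rho^jP^j\mathbf e_a,\qquad U_T=\sum_{t=1}^T\langle\phi^t,K\phi^t\rangle .
$$

**Theorem 5.6.** *For every $\rho\ge0$,*

$$
\epsilon_T\le\overline c\,\Big(1+\max_{u\in H}\frac{\kappa_u}{W_{uu}}\Big)U_T .
$$

*If $\rho\lambda<1$, then also*

$$
\epsilon_T\ge\underline c\,\Big(1+\frac{\rho\sqrt{\max_u\kappa_u}}{1-\rho\lambda}\Big)^{-2}U_T .
$$

For a single attacker $v$ in the regular setting, the upper bound reads

$$
\epsilon_T\le\frac{\alpha\Delta^2}{\varsigma^2}\sum_{t=1}^T\sum_{u\in\Gamma_v\cap H}(\phi_u^t)^2\le\frac{\alpha\Delta^2}{\varsigma^2}\,\Sigma_T .
$$

For smooth non-convex losses, $\Sigma_T\le T^3(1+\gamma L)^{2T}$, so the loss remains at most cubic while $\gamma LT=O(1)$. If $1<\rho<1/\lambda$, then $\phi^t=S_t\mathbf 1/|H|+O(1)$, and hence $\epsilon_T=\Theta(\rho^{2T})$ as $T\to\infty$. In this range the base $(1+\gamma L)^2$ cannot be improved.

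## 6 Evaluation

We evaluate the bounds analytically in the regular setting.

**Topologies.** Table 2 gives the constant in (4). Each row follows by substituting $\psi$ into $(I-W_H+K)\psi=\mathbf 1$.

*Table 2: Exact asymptotic loss for convex losses.*

| Topology and coalition | $\psi$ | $\tau$ | $\lim\varsigma^2\epsilon_T/(\alpha\Delta^2T^3)$ |
|---|---|---|---|
| All neighbors of $a$ collude | $\frac{k}{2(k-1)}$ | $\frac1{k-1}$ | $\frac{k(k-1)}6$ |
| Complete graph, one attacker | $\frac n2$ | $(n-1)^2$ | $\frac{n}{6(n-1)^2}$ |
| Ring, attacker $n$ | $\psi_i=\frac32i(n-i)-\frac34(n-1)$ | $\frac{(n-1)^3}2$ | $\frac1{(n-1)^3}$ |

In general, Cauchy–Schwarz gives $\langle\mathbf 1,\psi\rangle\ge|H|^2/(2\sum_u\kappa_u)$. For a single attacker, $\sum_u\kappa_u<1$ and so $\tau\ge|H|(|H|-1)$. The hidden nodes thus reduce the leading term at least quadratically in their number.

**Privacy-utility tradeoff.** Take strongly convex losses on a fixed network, with $\gamma\mu\to0$ and $\gamma\mu T\to\infty$. Then $\Sigma_T\sim T/(\gamma\mu)^2$. By (3), the smallest $\nu=\varsigma^2/k$ that guarantees a budget $\epsilon$ satisfies

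$$
\gamma^2\nu\sim\frac{\alpha\Delta^2T}{2\epsilon\mu^2\tau}.
$$

The noise term $3Ld\gamma^2\nu$ in Theorem 4.2 therefore grows linearly in $T$ at a fixed budget. Its $1/T^2$ decay holds at a fixed noise parameter $\varsigma$.

## 7 Related work

**Correlated noises.** Zip-DL and its first analysis are due to Biswas et al. [1]. Vlaski and Sayed [5] earlier used locally generated zero-sum Laplace noise and stated a quadratic pure-DP bound for bounded gradients. Sabater, Bellet and Ramon [7] prove privacy of one averaging operation by spreading an input difference along honest edges. Our flows are a time-dependent form of that idea. DECOR [6] extends pairwise-canceling noise to learning. Both [6] and [7] also add independent noise, which breaks the conservation law behind our lower bounds.

**Privacy accounting.** PNDP comes from Muffliato [2]. The linear Gaussian description used in our lower bound is developed in [3, 4]. Shifting noise to couple two executions through Lipschitz updates is the method of privacy amplification by iteration [8]. The new ingredients here are the nonnegative covers, their comparison with signed flows, and the evaluation of their cost.

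**Convergence.** Appendix C follows the descent and consensus scheme of [9]. The bounds on canceling noise in [5, 6] contain an inverse spectral gap, which we avoid by propagating the whole noise covariance. Takezawa, Koloskova and Stich [10] exploit the whole spectrum in a similar spirit for sampling noise.

## 8 Conclusion

For convex losses, the worst-case privacy loss of Zip-DL is cubic in the number of iterations. In the regular setting, and on any graph with reweighted noise, we have determined its leading constant and its value at every horizon up to a universal factor. We have not optimized the factor 484. For irregular weights with the original noise, our upper and lower bounds differ by the additional ratio $\nu_+/\nu_-$. Removing that ratio, and extending Lemma 5.4 to $\rho>1$, remain open.

## A Privacy proof

### A.1 Useful facts

**(F1)** Post-processing does not increase $D_\alpha$. Suppose that, given its past, $\zeta'^t$ has law $\mathcal N(s^t,I)$, where $\|s^t\|^2\le\sigma_t$ for constants $\sigma_t$. If $\zeta$ is standard Gaussian, adaptive composition gives $D_\alpha(\zeta'\|\zeta)\le\frac\alpha2\sum_t\sigma_t$ [11].

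**(F2)** For a matrix $\Psi$ and standard Gaussian $\zeta$,

$$
D_\alpha(o+\Psi\zeta\,\|\,o'+\Psi\zeta)=\tfrac\alpha2\min\{\|s\|^2:\Psi s=o-o'\},
$$

with $\min\emptyset=\infty$. This is the Gaussian divergence formula on the range of $\Psi$; see also [4].

**(F3)** For $z_j\ge0$, Hardy's inequality and its adjoint [12] state that

$$
\sum_{i\ge1}\Big(\frac1i\sum_{j\le i}z_j\Big)^2\le4\sum_jz_j^2,\qquad \sum_{i\ge1}\Big(\sum_{j\ge i}z_j\Big)^2\le4\sum_jj^2z_j^2 .
$$

**(F4)** The Dirichlet energy of a function $\theta$ on a network is $\sum_{\{u,v\}}W_{uv}(\theta_u-\theta_v)^2$. For the potential of a unit current between two nodes, it equals their effective resistance. If $\theta$ vanishes on $V$, then $\theta_a^2$ is at most this energy times the resistance between $a$ and $V$ [13, Chapter 2]. The conductances leaving $a$ sum to less than one, so $R\ge1$.

Finally, $\mathcal E(h)=\frac12\sum_{u,v,w}W_{uv}W_{uw}(h_{uv}-h_{uw})^2$. Hence $\sqrt{\mathcal E}$ is a seminorm, and entrywise maxima satisfy

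$$
\mathcal E\big(\max_jh_j\big)\le\sum_j\mathcal E(h_j).\tag{5}
$$

### A.2 Proof of Lemma 5.3

**Upper bound.** Fix a cover $h$. Couple the samples under $\mathcal D$ and $\mathcal D'$ so that they agree outside $a$, and condition on both sequences. Let standard Gaussian noise $\zeta$ drive the execution on $\mathcal D$. We construct noise $\zeta'$ for the execution on $\mathcal D'$ such that, on every arc,

$$
\|m'^t_{uv}-m^t_{uv}\|\le\gamma\Delta\,h_{uv}^t .\tag{6}
$$

Suppose that (6) holds before time $t$. The models at time $t-1$ then agree outside $H$, and differ by at most $\gamma\Delta\operatorname{in}h^{t-1}(u)$ at $u\in H$. Put $\delta=\operatorname{out}h^t$. Assumption 5.1 and the cover inequality give, for $u\in H$,

$$
\|y'^t_u-y^t_u\|\le\gamma\Delta\big(\rho\operatorname{in}h^{t-1}(u)+\mathbf e_a(u)\big)\le\gamma\Delta\,\delta_u .
$$

Write $y'^t_u-y^t_u=\gamma\Delta\delta_uq_u$ with $\|q_u\|\le1$, taking $q_u=0$ if $\delta_u=0$. Leave the noise unchanged outside $H$, and for $u\in H$ set

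$$
Z'^t_{uv}=Z^t_{uv}+\gamma\Delta(h_{uv}^t-\delta_u)q_u .
$$

Then $m'^t_{uv}-m^t_{uv}=\gamma\Delta h^t_{uv}q_u$, which proves (6) at time $t$.

The added family is balanced. By Lemma 3.1(2), it is produced by $\zeta'^t=\zeta^t+s^t$ with $\|s^t\|^2\le\Delta^2\mathcal E(h^t)/\nu_-$. The shift $s^t$ depends only on $\zeta^1,\dots,\zeta^{t-1}$. These can be recovered recursively from $\zeta'^1,\dots,\zeta'^{t-1}$, so $\zeta'^t$ has law $\mathcal N(s^t,I)$ given its own past. By (F1),

$$
D_\alpha(\zeta'\|\zeta)\le\overline c\sum_t\mathcal E(h^t).
$$

This bound is uniform in the samples, so it also holds for the joint laws of samples and noise.

Now apply the map that computes the view on $\mathcal D'$ from the samples and the noise. Applied to $\zeta$, it has the law of $\mathcal O_V(\mathcal D')$. Applied to $\zeta'$, it equals $\mathcal O_V(\mathcal D)$, because $h$ vanishes on arcs touching $V$ and the coalition's randomness is unchanged. Post-processing gives the upper bound.

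**Lower bound.** Take $d=1$ and $F_u(x,\xi)=\frac{1-\rho}{2\gamma}x^2-\xi x$, so that the gradient step is $x\mapsto\rho x+\gamma\xi$. Let all samples equal $0$, except those of $\mathcal D'_a$, which equal $\Delta$. The two views have the form $o+\Psi\zeta$ and $o'+\Psi\zeta$.

Let $\Psi s=o-o'$. The execution on $\mathcal D$ with noise $0$ and the execution on $\mathcal D'$ with noise $s$ have the same view. In particular, their messages between $H$ and $V$ agree in both directions. For $u,v\in H$, put $h_{uv}^t=(m'^t_{uv}-m^t_{uv})/(\gamma\Delta)$. Since the noise is balanced, on $H$ we have

$$
y'^t-y^t=\gamma\Delta\operatorname{out}h^t,\qquad x'^t-x^t=\gamma\Delta\operatorname{in}h^t .
$$

The gradient step now gives (1), so $h$ is a flow. Moreover, $Z'^t_{uv}=\gamma\Delta(h^t_{uv}-\operatorname{out}h^t(u))$ for $u\in H$ and $v\in\Gamma_u$. Lemma 3.1(1) yields $\nu_+\|s\|^2\ge\Delta^2\sum_t\mathcal E(h^t)\ge\Delta^2Q_T$, and (F2) concludes. ∎

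### A.3 Proof of Lemma 5.4

Let $h$ be a flow of cost $Q$. We build a cover of cost at most $484\,Q$. For an arc function $g$, write $[g]^2=\mathcal E(g)+\mathcal E(g^\top)$. This is a positive semidefinite quadratic form.

**Step 1: Separating the free evolution.** Define

$$
b^t=\sum_{j=0}^{t-1}\rho^jW_H^j\mathbf e_a,\qquad \ell^t_{uv}=b_u^t\quad(u,v\in H),\qquad B=\sum_{t=1}^T\langle b^t,Kb^t\rangle .
$$

We have $\operatorname{out}\ell^t=b^t-Kb^t$ and $\operatorname{in}\ell^t=W_Hb^t$. With $r^t=h^t-\ell^t$, this gives

$$
\operatorname{out}\ell^t-\rho\operatorname{in}\ell^{t-1}=\mathbf e_a-Kb^t,\qquad \operatorname{out}r^t-\rho\operatorname{in}r^{t-1}=Kb^t.\tag{7}
$$

Also $\mathcal E(\ell^t)=\sum_u\kappa_u(1-\kappa_u)(b_u^t)^2$, so the cost of $\ell$ is at most $B$.

Fix $u\in H$. The function $v\mapsto h_{uv}^t-b_u^t$ equals $r_{uv}^t$ on $H$ and $-b_u^t$ on $V$. Its mean under the weights $W_{uv}$ is $\operatorname{out}h^t(u)-b_u^t=\rho\operatorname{in}r^{t-1}(u)$. Summing its variance over $u$ gives

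$$
\mathcal E(h^t)=\|r^t\|_W^2+\langle b^t,Kb^t\rangle-\rho^2\|\operatorname{in}r^{t-1}\|^2 .
$$

Sum over $t$, using $r^0=0$, $\rho\le1$ and $\mathcal E(g^\top)=\|g\|_W^2-\|\operatorname{in}g\|^2$. We obtain

$$
Q\ge B+\sum_t\mathcal E\big((r^t)^\top\big).
$$

In particular $B\le Q$. By the triangle inequality, the cost of $r$ is at most $(\sqrt Q+\sqrt B)^2$. Therefore

$$
\Lambda:=\sum_t[r^t]^2\le(\sqrt Q+\sqrt B)^2+Q-B\le4Q.\tag{8}
$$

**Step 2: Constructing the cover.** Reverse time by setting $r_i=r^{T+1-i}$ and $s_i=Kb^{T+1-i}$ for $1\le i\le T$. Set $r_i=0$ for $i>T$. By (7), $\operatorname{out}r_i-\rho\operatorname{in}r_{i+1}=s_i$ for $i\le T$. For all $i\ge1$, define

$$
\bar r_i=\frac2{i(i+1)}\sum_{j=1}^ij\,r_j,\qquad \hat r_i=\frac2{i(i+1)}\sum_{j=1}^ij\,r_{j+1}.
$$

Since $b^t$ is entrywise nondecreasing in $t$, we have $s_j\ge s_i$ for $j\le i$. Averaging gives

$$
\operatorname{out}\bar r_i-\rho\operatorname{in}\hat r_i\ge s_i\qquad(i\le T).\tag{9}
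$$

Put $\beta_i=\bar r_{i+1}-\bar r_i$ and $\eta_i=\bar r_{i+1}-\hat r_i$, and define

$$
M_i=\max(0,\beta_i,\beta_i^\top,\eta_i,\eta_i^\top),\qquad G_i=\sum_{j\ge i}M_j,\qquad g_i=\bar r_i+G_i .
$$

The series converges because $\bar r_i$ and $\hat r_i$ are $O(i^{-2})$. We have $g_i\ge\bar r_i+\sum_{j\ge i}\beta_j=0$.

The function $G_i$ is symmetric, so $\operatorname{out}G_i=\operatorname{in}G_i$. Since $0\le\rho\le1$, we also have $G_i-\rho G_{i+1}\ge M_i\ge\rho\eta_i$. Together with (9), this gives, for $i\le T$,

$$
\operatorname{out}g_i-\rho\operatorname{in}g_{i+1}=\operatorname{out}\bar r_i-\rho\operatorname{in}\hat r_i+\operatorname{in}(G_i-\rho G_{i+1}-\rho\eta_i)\ge s_i .
$$

For $i=T$, the inequality persists when $g_{T+1}\ge0$ is replaced by zero. By (7), the sequence $(\ell^t+g_{T+1-t})_{1\le t\le T}$ is a cover.

**Step 3: Bounding its cost.** With $\bar r_0=0$, the definition of $\bar r_i$ gives

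$$
2(r_i-\bar r_i)=(i-1)(\bar r_i-\bar r_{i-1}).\tag{10}
$$

In the bilinear form associated with $[\cdot]$, it follows that

$$
2\langle r_i-\bar r_i,\bar r_i\rangle\ge\tfrac{i-1}2\big([\bar r_i]^2-[\bar r_{i-1}]^2\big).
$$

The right side sums over $i\ge1$ to $-\frac12\sum_i[\bar r_i]^2$. Expanding $[r_i]^2=[(r_i-\bar r_i)+\bar r_i]^2$, we get

$$
\sum_i[r_i-\bar r_i]^2+\tfrac12\sum_i[\bar r_i]^2\le\Lambda .
$$

Hence $\sum_i[\bar r_i]^2\le2\Lambda$ and, by (10), $\sum_ii^2[\beta_i]^2\le4\Lambda$.

Next, collecting coefficients gives

$$
i\,\eta_i=\frac2{i+1}\sum_{j=1}^{i+1}\frac{i+2-2j}{i+2}\,r_j .
$$

The fractions inside the sum have absolute value at most one, so the first inequality in (F3) gives $\sum_ii^2[\eta_i]^2\le16\Lambda$.

By (5), $\mathcal E(M_i)\le[\beta_i]^2+[\eta_i]^2$. The triangle inequality and the second inequality in (F3) then yield

$$
\sum_i\mathcal E(G_i)\le4\sum_ii^2\,\mathcal E(M_i)\le80\Lambda .
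$$

By (8), the square root of the cost of the cover is at most

$$
\sqrt B+\sqrt{2\Lambda}+\sqrt{80\Lambda}\le\big(1+2\sqrt2+2\sqrt{80}\big)\sqrt Q\le22\sqrt Q.\qquad∎
$$

### A.4 Proof of the main theorem

Inequality (2) combines Lemmas 5.3 and 5.4. Formula (4) follows from (3), since $\Sigma_T=T^3/3+O(T^2)$ when $\rho=1$. It remains to prove (3).

**An extremal symmetric function.** The set $H$ is connected and some $\kappa_u$ is positive, so $W_H$ has spectral radius below one. The Neumann series for the equation $\psi=(I+K)^{-1}(W_H\psi+\mathbf 1)$ shows that $\psi>0$. Consequently,

$$
2\psi-\mathbf 1=(I-K+W_H)\psi>0 .
$$

Thus $\tau>0$, and $\pi=(2\psi-\mathbf 1)/\tau$ is a probability vector.

Set $g_{uv}=(\psi_u+\psi_v)/\tau$ for $u,v\in H$. This function is symmetric and nonnegative, and the last display gives $\operatorname{out}g=\pi$. For any symmetric arc function $h$, the bilinear form of $\mathcal E$ satisfies

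$$
\mathcal E(h,g)=\sum_{u,v\in H}W_{uv}h_{uv}(g_{uv}-\pi_u)=\frac1\tau\sum_{u,v\in H}W_{uv}h_{uv}(1+\psi_v-\psi_u)=\frac{\langle\mathbf 1,\operatorname{out}h\rangle}{\tau}.
$$

Taking $h=g$ gives $\mathcal E(g)=1/\tau$. Cauchy–Schwarz then gives

$$
\mathcal E(h)\ge\langle\mathbf 1,\operatorname{out}h\rangle^2/\tau\qquad\text{for symmetric }h.\tag{11}
$$

**Upper bound.** The matrix $I-P$ is the weighted Laplacian of $H$. Let $\theta$ solve $(I-P)\theta=\mathbf e_a-\pi$. Up to a constant, $\theta$ is the $\pi$-average of the potentials of unit currents from $a$ to the nodes of $H$. By convexity and (F4), its Dirichlet energy in $H$ is at most $R$.

Put $J_{uv}=(\theta_u-\theta_v)_+$ for $u,v\in H$. Then $\operatorname{out}J-\operatorname{in}J=\mathbf e_a-\pi$ and $\mathcal E(J)\le\|J\|_W^2\le R$. Define $h^t=S_tg+J$ for $t\ge1$. Since $S_t-\rho S_{t-1}=1$ and $\operatorname{in}J\ge0$,

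$$
\operatorname{out}h^t-\rho\operatorname{in}h^{t-1}\ge\pi+\operatorname{out}J-\operatorname{in}J=\mathbf e_a .
$$

This is a cover of cost at most $(\sqrt{\Sigma_T/\tau}+\sqrt{RT})^2$, and Lemma 5.3 applies.

**Lower bound.** Let $h$ be a flow of cost $Q$. Put $\bar h^t=\frac12(h^t+(h^t)^\top)$ and $X=\big(\sum_t\mathcal E(\bar h^t)\big)^{1/2}$. Summing (1) over $H$ shows that $\langle\mathbf 1,\operatorname{out}\bar h^t\rangle=S_t$. By (11), $X^2\ge\Sigma_T/\tau$.

Convexity of $\mathcal E$ gives

$$
X^2\le Q+\frac12\sum_{u\in H}\sum_{t=1}^T\big(\operatorname{out}h^t(u)^2-\operatorname{in}h^t(u)^2\big).
$$

For $u\ne a$, the inner sum is nonpositive by (1). For $u=a$, write $o_t=\operatorname{out}h^t(a)$ and $i_t=\operatorname{in}h^t(a)$. Since $o_t-\rho i_{t-1}=1$,

$$
o_t^2=o_t+\rho^2i_{t-1}^2+\rho i_{t-1}.
$$

For real $z$ and $\varrho\in[0,1]$, convexity gives $(\varrho z+\frac12)^2\le\max\{\frac14,(z+\frac12)^2\}$. Hence $\varrho^2z^2+\varrho z\le z^2+z+\frac14$. Apply this to $z=i_t$, with $\varrho=\rho$ for $t<T$ and $\varrho=0$ for $t=T$. It yields $\sum_t(o_t^2-i_t^2)\le\sum_t(o_t+i_t)+T/4$, and so

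$$
X^2\le Q+\sum_t\operatorname{out}\bar h^t(a)+T/8.\tag{12}
$$

Extend $\delta=\operatorname{out}\bar h^t$ by zero outside $H$. Because $\bar h^t$ is symmetric, every edge satisfies

$$
(\delta_u-\delta_v)^2\le2(\bar h^t_{uv}-\delta_u)^2+2(\bar h^t_{vu}-\delta_v)^2 .
$$

The Dirichlet energy of $\delta$ is therefore at most $2\mathcal E(\bar h^t)$, and (F4) gives $\delta_a^2\le2R\,\mathcal E(\bar h^t)$. By Cauchy–Schwarz, (12) implies

$$
X^2\le Q+\sqrt{2RT}\,X+T/8 .
$$

If $X\ge2\sqrt{RT}$, then $T/8\le\sqrt{RT}\,X/16$ because $R\ge1$. In that case $Q\ge X(X-2\sqrt{RT})\ge(X-2\sqrt{RT})^2$. In all cases, then, $\sqrt Q\ge\sqrt{\Sigma_T/\tau}-2\sqrt{RT}$, and Lemma 5.3 concludes. ∎

### A.5 Proof of Theorem 5.6

**Upper bound.** Take $h_{uv}^t=\phi_u^tP_{uv}/W_{uv}$ on the arcs of $H$. Then $h^t\ge0$, $\operatorname{out}h^t=\phi^t$ and $\operatorname{in}h^t=P\phi^t$, so $h$ is a cover. Only loops and arcs into $V$ contribute to its energy:

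$$
\mathcal E(h^t)=\sum_{u\in H}\kappa_u\Big(1+\frac{\kappa_u}{W_{uu}}\Big)(\phi_u^t)^2 .
$$

Lemma 5.3 gives the claim.

**Lower bound.** Let $h$ be a flow of cost $Q$. Put $\delta^t=\operatorname{out}h^t$ and $z^t=\operatorname{in}h^t-P\delta^t$. Then $z^t\perp\mathbf 1$, and

$$
z_v^t=\sum_{u\in H}W_{uv}(h_{uv}^t-\delta_u^t)+\kappa_v(-\delta_v^t).
$$

The weights in this expression sum to one, so Jensen's inequality gives $\|z^t\|^2\le\mathcal E(h^t)$.

By (1), $\delta^{t+1}=\rho P\delta^t+\rho z^t+\mathbf e_a$. Hence $\delta^t-\phi^t=\sum_{j=1}^{t-1}\rho^jP^{j-1}z^{t-j}$, and Young's convolution inequality gives

$$
\Big(\sum_t\|\delta^t-\phi^t\|^2\Big)^{1/2}\le\frac{\rho}{1-\rho\lambda}\sqrt Q .
$$

The arcs into $V$ contribute $\langle\delta^t,K\delta^t\rangle$ to $\mathcal E(h^t)$, so $\sum_t\langle\delta^t,K\delta^t\rangle\le Q$. By the triangle inequality,

$$
\sqrt{U_T}\le\Big(1+\frac{\rho\sqrt{\max_u\kappa_u}}{1-\rho\lambda}\Big)\sqrt Q .
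$$

Lemma 5.3 concludes. ∎

## B Proofs of the core properties

*Proof of Lemma 3.1.* If $z=C_u\zeta$, the family $(W_{uv}z_v)_v$ is obtained from $(\varsigma_uW_{uv}\zeta_v)_v$ by subtracting its unweighted mean. It therefore sums to zero, and its squared norm is at most $\varsigma_u^2\overline w_u^2\|\zeta\|^2$. Since $W_{uv}\le W_{uv}^2/\underline w_u$, part 1 follows.

If $z$ is balanced, then $C_u(z/\varsigma_u)=z$. Also $\nu_-\|z/\varsigma_u\|^2\le\underline w_u\|z\|^2\le\sum_vW_{uv}\|z_v\|^2$, which proves part 2. ∎

For the reweighted noise of Remark 3.2, $C_u$ subtracts the weighted mean from $(\sqrt{\nu/W_{uv}}\,\zeta_v)_v$. Before centering, this family has weighted squared norm $\nu\|\zeta\|^2$. Centering does not increase that norm and fixes balanced families. Both parts therefore hold with $\nu_\pm=\nu$.

## C Convergence rate of Zip-DL

For a family $X=(x_u)_u$, write $|X|^2=\frac1n\sum_u\|x_u\|^2$, and let $\Pi$ subtract the average. Put $\Xi_t=\mathbb E|\Pi x^t|^2$. Let $g_u=\nabla F_u(x_u^t,\xi_u^{t+1})$ and $g_u^*=\nabla F_u(x^*,\xi_u^{t+1})$.

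### C.1 Accumulated noise

Define $N^0=0$ and $N_v^t=\sum_uW^t_{uv}(N_u^{t-1}+Z^t_{uv})$. Condition on the gossip matrices, and consider one coordinate and one round with matrix $W$. For $z\in\mathbb R^n$, balance gives

$$
\sum_vz_v\sum_uW_{uv}Z_{uv}=\sum_u\sum_vW_{uv}\big(z_v-(Wz)_u\big)Z_{uv}.
$$

The term indexed by $u$ is a linear function of $\zeta_u$. By Cauchy–Schwarz and Lemma 3.1(1), its squared operator norm, and hence its variance, is at most $\gamma^2\nu_+\sum_vW_{uv}(z_v-(Wz)_u)^2$. These terms are independent, so the total variance is at most $\gamma^2\nu_+(\|z\|^2-\|Wz\|^2)$.

The injected covariance is thus at most $\gamma^2\nu_+(I-W^2)$. By induction, each coordinate of $N^t$ has covariance at most $\gamma^2\nu_+\big(W^2+(I-W^2)\big)=\gamma^2\nu_+I$. Therefore

$$
\mathbb E|N^t|^2\le d\gamma^2\nu_+.\tag{13}
$$

### C.2 Proof of Theorem 4.2

**Descent.** A convex $L$-smooth function $F$ satisfies

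$$
\|\nabla F(x)-\nabla F(x^*)\|^2\le2L\big(F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle\big).
$$

Comparing $g$ and $g^*$ with the gradients at $\bar x^t$ therefore gives

$$
\mathbb E|g-g^*|^2\le2L^2\Xi_t+4Le_t.\tag{14}
$$

Smoothness and strong convexity also give

$$
\langle\nabla f_u(x_u),\bar x-x^*\rangle\ge f_u(\bar x)-f_u(x^*)-\tfrac L2\|x_u-\bar x\|^2+\tfrac\mu2\|x_u-x^*\|^2 .
$$

By balance, $\bar x^{t+1}=\bar x^t-\gamma\bar g$, where $\bar g$ is the average of $g$. Moreover, $\mathbb E\|\bar g\|^2\le2\bar\omega^2/n+2\mathbb E|g-g^*|^2$. Expanding the square and using $\gamma L\le1/16$, we obtain

$$
r_{t+1}\le(1-\gamma\mu)r_t-\tfrac32\gamma e_t+\tfrac54\gamma L\,\Xi_t+2\gamma^2\bar\omega^2/n.\tag{15}
$$

**Consensus.** Write $\Pi x^t=N^t+B^t+E^t$, where $B^0=E^0=0$ and

$$
B^{t+1}=W^{t+1}(B^t-\gamma\Pi g^*),\qquad E^{t+1}=W^{t+1}\big(E^t-\gamma\Pi(g-g^*)\big).
$$

Young's inequality gives $(1-p)|X+Y|^2\le(1-\frac p2)|X|^2+\frac2p|Y|^2$. The centered part of $g^*$ is independent of $B^t$, so

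$$
\mathbb E|B^{t+1}|^2\le(1-\tfrac p2)\,\mathbb E|B^t|^2+\gamma^2\big(\bar\omega^2+2\bar\vartheta^2/p\big).
$$

Thus $\mathbb E|B^t|^2\le\gamma^2(2\bar\omega^2/p+4\bar\vartheta^2/p^2)$. Given the matrices and samples, $B^t$ is fixed and $N^t$ is centered. With (13), this gives $\mathbb E|N^t+B^t|^2\le\gamma^2A$. Setting $c_t=\mathbb E|E^t|^2$ and using (14), we have

$$
\Xi_t\le2\gamma^2A+2c_t,\qquad c_{t+1}\le(1-\tfrac p2)c_t+\tfrac{2\gamma^2}p\big(2L^2\Xi_t+4Le_t\big).\tag{16}
$$

**Solving the recursion.** Let $\Phi_t=r_t+\frac{16\gamma L}{p}c_t$. The stepsize condition implies $32\gamma^3L/p^2\le\gamma/(8L)$. Combining (15) and (16),

$$
\Phi_{t+1}\le(1-\gamma\mu)r_t+\Big(1-\frac{5p}{16}\Big)\frac{16\gamma L}{p}c_t-\gamma e_t+\frac{2\gamma^2\bar\omega^2}n+3L\gamma^3A .
$$

Since $\gamma\mu\le p/16$, the first two terms sum to at most $(1-\gamma\mu)\Phi_t$. Multiplying by $w_t$ and summing gives

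$$
\gamma\sum_{t=0}^{T-1}w_te_t+w_{T-1}r_T\le r_0+\Omega\Big(\frac{2\gamma^2\bar\omega^2}n+3L\gamma^3A\Big).
$$

Dividing by $\gamma\Omega$ and using $e^{\gamma\mu T}\le\Omega\le w_{T-1}/(\gamma\mu)$ proves the theorem. ∎
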